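# A Short Proof of Nonaxiomatizability for Natural Conditional Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Studený proved that no finite system of inference rules, each with a fixed number of antecedents and one consequent, characterizes the conditional independence (CI) models of natural conditional functions (NCFs) over all finite sets of attributes. A short proof of this theorem is given directly from the definition of CI. The cyclic inference rule on which it rests is verified by one chain of inequalities. The required counterexamples are two functions of a binary word: a product of letters, and the number of places where the word changes its letter. Neither the graphoid properties nor the closure of the class of CI-models under intersection is needed.

**KEYWORDS:** *natural conditional function, ranking function, conditional independence, inference rule, finite axiomatization*

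## 1. INTRODUCTION

Many calculi of uncertainty have a notion of *conditional independence* (CI), and for each of them one may ask whether finitely many inference rules describe it. The *graphoid* rules of Pearl and Paz [5] are the best-known candidate. Negative answers were obtained for embedded multivalued dependencies in databases by Parker and Parsaye-Ghomi [4] and by Sagiv and Walecka [6], for discrete probability measures by Studený [10], and for regular Gaussian measures by Sullivant [13]. Hannula [2] treats several calculi together by means of semirings.

Spohn's *natural conditional functions* (NCFs) [8], also called ranking functions, form another such calculus. Their CI-models are graphoids [3], but they obey different rules from the probabilistic ones [9, 11]. That they too have no finite characterization was stated by Studený in [11] and is the main theorem of [12]. The proof in [12], the simplest one known to us, has two parts.

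The first part realizes a cycle of CI-statements with one link removed as the exact CI-model of an NCF. It uses equivalent definitions of CI, the graphoid properties, a theorem on intersections of CI-models, and a product of exponentially many NCFs. The second part shows that the unbroken cycle implies its reverse. It compares the ranges of conditional ranks around the cycle, proves identities between iterated minima, deduces unconditional independence, and ends with the graphoid properties.

We keep the cycle, which comes from [6, 10], and simplify both parts. In the first, we choose the counterexample *after* the statement it has to refute. No CI-model then has to be determined, and the intersection theorem and the product disappear. The specially designed NCF of [12, Lemma 4] is replaced by the number of letter changes in a word (the energy of an Ising chain), whose marginals again count letter changes. In the second, we cut the conditional ranks at an *arbitrary* level and look at two states of least rank. This gives the reversed cycle at once, with no comparison of ranges and no passage through unconditional independence.

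Several ideas are borrowed. The product of letters is the function of [12, Lemma 3]. The observation that a cycle with both high and low entries must pass between them in both directions underlies [12, Lemma 11], in an argument that Studený traces to ideas of Spohn [9]. Our chain of inequalities expresses the known fact that a rank conditioned on a union lies between the ranks conditioned on its parts; see [12, Lemma 10] for partitions and Schipper [7] for overlapping parts. The final closure argument is standard [1, 10]. No result from these papers is assumed below.

Section 2 gives the definitions, and Section 3 contains the whole proof.

## 2. BASIC CONCEPTS

The setting is that of [12]. Let $N$ be a nonempty finite set of *attributes*. Each $i\in N$ has a finite set $\mathbf X_i$ of at least two states, and $\mathbf X_N=\prod_{i\in N}\mathbf X_i$. For $x\in\mathbf X_N$ and $S\subseteq N$, put

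$$[x]_S=\{y\in\mathbf X_N;\ y_i=x_i\text{ for all }i\in S\}.$$

Braces around small sets of attributes will often be omitted.

**DEFINITION 1** (NCF, marginal) *An* NCF over $N$ *is a function $\kappa:\mathbf X_N\to\{0,1,2,\dots\}$ with minimum $0$. It is* binary *if $\mathbf X_i=\{0,1\}$ for all $i$. For $E,H\subseteq\mathbf X_N$ we write*

$$\kappa(E)=\min_{x\in E}\kappa(x),\qquad \kappa(H|E)=\kappa(H\cap E)-\kappa(E),$$

*provided that $E$, respectively $H\cap E$, is nonempty. The* marginal *on $S\subseteq N$ is the function $\kappa^S(x)=\kappa([x]_S)$. In particular, $\kappa^\emptyset\equiv0$.*

**DEFINITION 2** (Dependency model, CI-model) *Let $T(N)$ consist of the triplets $\langle A,B|C\rangle$ of pairwise disjoint subsets of $N$ with $A,B\neq\emptyset$. Its subsets are called* dependency models. *An NCF $\kappa$* satisfies *$\langle A,B|C\rangle$ if*

$$\kappa^{A\cup B\cup C}(x)+\kappa^C(x)=\kappa^{A\cup C}(x)+\kappa^{B\cup C}(x)\qquad\text{for all }x\in\mathbf X_N.\tag{1}$$

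*The set of all triplets satisfied by an NCF is called a* CI-model.

**DEFINITION 3** (Inference rule, characterization) *An* inference rule with $r$ antecedents *specifies, for every $N$, a set of* instances *$(t_1,\dots,t_r,t)\in T(N)^{r+1}$. A dependency model is* closed *under the rule if it contains the consequent $t$ of every instance whose antecedents $t_1,\dots,t_r$ it contains. A system of rules* characterizes the CI-models *if, for every $N$, the dependency models closed under all its rules are exactly the CI-models.*

## 3. NONAXIOMATIZABILITY OF CI-MODELS

Let $n\ge3$ and $N=\{0,1,\dots,n\}$. The attributes $1,\dots,n$ are arranged in a cycle, so the index $n+1$ means $1$. Consider the dependency model

$$I_n=\bigcup_{i=1}^n\big\{\langle 0,i\,|\,i+1\rangle,\ \langle i,0\,|\,i+1\rangle\big\}.$$

We first show that fewer than $n$ of its triplets imply nothing outside it.

**PROPOSITION 1** *If $K\subseteq I_n$ has fewer than $n$ elements and $t\in T(N)\setminus I_n$, then some binary NCF satisfies every triplet of $K$ but does not satisfy $t$.*

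*Proof* One of the $n$ pairs forming $I_n$ is disjoint from $K$. After rotating the cycle, we may assume that it is the pair with $i=n$. Each triplet of $K$ then involves only the attributes of one of the sets

$$Z_i=\{i,\,i+1,\,0\},\qquad 1\le i<n.$$

Write $t=\langle A,B|C\rangle$ and $S=A\cup B\cup C$.

*Case 1: $S$ is contained in none of these sets.* Put

$$\kappa(x)=\prod_{k\in S}x_k.$$

If $U\subseteq N$ does not contain $S$, then $\kappa^U\equiv0$, because a coordinate in $S\setminus U$ can be set to zero. So for every triplet of $K$, all four terms of (1) vanish. For $t$ and $x=(1,\dots,1)$, equation (1) reads $1+0=0+0$ and fails.

*Case 2: $S\subseteq Z_i$ for some $i<n$.* Write $x$ as the word $x_1x_2\cdots x_nx_0$, and let $\kappa$ count its letter changes:

$$\kappa(x)=|x_1-x_2|+\dots+|x_{n-1}-x_n|+|x_n-x_0|.$$

Then $\kappa^U(x)$ is the number of changes in the subword at the positions $U$. Indeed, inserting letters never removes a change, and inserting copies of neighbouring letters adds none. Hence for every $j<n$ we have $\kappa^{\{j+1\}}\equiv0$ and

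$$\kappa^{Z_j}(x)=|x_j-x_{j+1}|+|x_{j+1}-x_0|=\kappa^{\{j,j+1\}}(x)+\kappa^{\{j+1,0\}}(x).$$

Thus $\kappa$ satisfies every triplet of $K$.

It remains to refute $t$. If $C=\emptyset$, take $x$ equal to $0$ on $A$ and to $1$ on $B$. The left side of (1) is then positive and the right side is zero. If $C\ne\emptyset$, then $A,B,C$ are the three singletons of $Z_i$, and $C\neq\{i+1\}$ because $t\notin I_n$. So one of $A\cup C$, $B\cup C$ is $\{i,0\}$. For $x_ix_{i+1}x_0=010$, the left side of (1) is $2$ and the right side is $1$. ■

The whole cycle, in contrast, has further consequences.

**PROPOSITION 2** *An NCF over $N$ that satisfies $\langle0,i\,|\,i+1\rangle$ for all $i=1,\dots,n$ also satisfies $\langle0,i+1\,|\,i\rangle$ for all $i=1,\dots,n$.*

*Proof* Fix $a\in\mathbf X_0$ and put $H=\{x;\ x_0=a\}$. For $i=1,\dots,n$, let $f_i(x)=\kappa(H|[x]_i)$, which depends only on $x_i$. Rearranging (1), the assumption gives

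$$\kappa(H|[x]_{i,i+1})=f_{i+1}(x)\qquad\text{for all }x\text{ and }i.\tag{2}$$

The conclusion is the same equation, for every $a$, with $f_i(x)$ on the right. It therefore suffices to prove $f_1=\dots=f_n$.

If this fails, then for some number $c$ the set

$$Y=\{x;\ \min_i f_i(x)\le c<\max_i f_i(x)\}$$

is nonempty. So is $H\cap Y$, since $Y$ places no condition on $x_0$. Let $y$ minimize $\kappa$ on $Y$, and let $z$ minimize $\kappa$ on $H\cap Y$. A cyclic sequence with values on both sides of a level crosses it both downwards and upwards, so there are $i$ and $j$ with

$$f_i(y)>c\ge f_{i+1}(y),\qquad f_j(z)\le c<f_{j+1}(z).$$

These inequalities persist on $E=[y]_{i,i+1}$ and $F=[z]_{j,j+1}$ respectively. Hence $y\in E\subseteq Y$ and $z\in F\subseteq Y$, and the choice of $y$ and $z$ gives

$$\kappa(E)=\kappa(Y)\le\kappa(F),\qquad \kappa(H\cap F)=\kappa(H\cap Y)\le\kappa(H\cap E).$$

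Subtracting and using (2), we reach the contradiction

$$c<f_{j+1}(z)=\kappa(H|F)\le\kappa(H|E)=f_{i+1}(y)\le c.\qquad ■$$

The two propositions yield Theorem 1 of [12].

**THEOREM 1** *No finite system of inference rules characterizes the CI-models induced by NCFs. Nor does any system in which the number of antecedents is bounded.*

*Proof* Suppose that such a system exists, and take $n\ge3$ greater than the number of antecedents of each of its rules. If an instance had its antecedents in $I_n$ and its consequent outside $I_n$, Proposition 1 would give a CI-model not closed under that rule. Hence $I_n$ is closed under the system and so is a CI-model. By Proposition 2 it contains $\langle0,2|1\rangle$, which is false since $n\ge3$. ■

**REMARK 1** The counterexamples in Proposition 1 are binary. Therefore $\langle0,2|1\rangle$ cannot be derived from $I_n$ by rules with fewer than $n$ antecedents, even if the rules are required to be valid only for binary NCFs.

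**REMARK 2** In [12, Proposition 2] the cyclic rule is stated for perpendicular complete algebras $\mathcal A,\mathcal B_1,\dots,\mathcal B_n$ on a possibly infinite set. Perpendicularity means that atoms chosen one from each algebra always have a common point. Theorem 1 does not need this version, but our proof covers it. Let $H$ be an atom of $\mathcal A$, let $[x]_i$ be the atom of $\mathcal B_i$ containing $x$, and let $[x]_{i,i+1}=[x]_i\cap[x]_{i+1}$. All the intersections used are nonempty by perpendicularity, and the minima are attained because ranks are natural numbers.

## 4. CONCLUSION

The nonaxiomatizability theorem for NCFs follows from two explicit functions of binary words and a comparison of two states of least rank. The structural results of [12] on CI-models, notably their closure under intersection, keep their independent interest but are not needed for it. The marginal problem, which is the other subject of [12], has not been considered here.
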